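# Nearly Instance-Optimal Value Loss Bounds for State-Action Abstractions

Claude

*Autonomous unpublished manuscript*

We strengthen the main theorem of Abel et al. (2020), which bounds the value lost by four classes of $\phi$-relative options. Section A contains the results and their proofs. Section B gives an example and compares the results with earlier work.

The four original bounds, and the sharper bound of Lobel and Parr (2024) for the similar-models class, describe the worst MDP. On a particular MDP they can demand options that are $1/(1-\gamma)$ times more accurate than necessary. We replace them with the value of a polynomial-size linear program, which has three properties.

1. **It never exceeds those bounds.**
2. **It is nearly the best possible bound on every MDP and every abstraction.** For the Q-function and model classes, essentially all of the loss it predicts does occur once the tolerance is multiplied by $\min\{2b-1,\tilde O((1-\gamma)^{-1/2})\}$, where $b$ is the size of the largest abstract state. The factor is $\tilde O((1-\gamma)^{-1/2})$ for a finite-window enlargement of the $k$-step class, and $2$ for homomorphisms.
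3. **Both exponents are optimal.** For the Q-function and model classes, no bound computable in polynomial time lowers either exponent unless $\mathrm P=\mathrm{NP}$.

## A Proofs

Fix a finite MDP $(\mathcal S,\mathcal A,R,T,\gamma)$ with $|\mathcal S|\ge2$, rewards in $[0,\mathrm{RMax}]$ and $\gamma\in(0,1)$, together with an optimal policy $\pi^*$. Policies are stationary and may be stochastic. Write $h=1/(1-\gamma)$, $\mathrm{VMax}=h\,\mathrm{RMax}$ and $(t)_+=\max\{t,0\}$.

A state abstraction $\phi$ partitions $\mathcal S$ into *blocks*. The block of $s$ is $B(s)$, and $b$ is the largest block size. In a *goal-based* MDP the reward is $1$ at goal states and $0$ elsewhere, each goal is a block by itself, and the episode ends there. We encode this by $T(\cdot\mid s,a)=0$ at goals, so $V^*\le1$.

A *$\phi$-relative option* $o$ starts anywhere in one block and follows a policy until it leaves that block. Let $R_o(s)$ be its expected discounted reward, and $\mathbb P(s',k\mid s,o)$ the probability that it stops at $s'$ after $k$ steps. Following Sutton et al. (1999), put
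$$T_o(s'\mid s)=\sum_{k\ge1}\gamma^k\,\mathbb P(s',k\mid s,o),\qquad Q^*(s,o)=R_o(s)+\sum_{s'}T_o(s'\mid s)V^*(s').$$
The option $o^*$ that follows $\pi^*$ has $Q^*(s,o^*)=V^*(s)$.

An option set $\mathcal O_\phi$ has at least one option per block. Its value loss $L(\phi,\mathcal O_\phi)$ is the minimum of $\|V^*-V^\pi\|_\infty$ over the policies $\pi$ obtained by selecting one option per block.

**Definition 1** (Option Classes, after Abel et al. (2020)): *The set $\mathcal O_\phi$ belongs to one of the first three classes if every block $B$ has an option $o\in\mathcal O_\phi$ satisfying the corresponding condition for all $s\in B$ and $s'\in\mathcal S$.*

- *Class $Q$: $V^*(s)-Q^*(s,o)\le\varepsilon_Q$.*
- *Class $M$: $|R_o(s)-R_{o^*}(s)|\le\varepsilon_R$ and $|T_o(s'\mid s)-T_{o^*}(s'\mid s)|\le\varepsilon_T$.*
- *Class $\tau$ with window $K$, for goal-based MDPs and $\tau>0$: $|\mathbb P(s',k\mid s,o)-\mathbb P(s',k\mid s,o^*)|\le\tau$ for all $k\le K$.*

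*For class $H$, fix a distribution $w$ on each block. For an option $o$ on $B$, let $R_\phi(B,o)$ and $T_\phi(B'\mid B,o)$ be the averages of $R(s,a)$ and $T(B'\mid s,a)$ over $s\sim w$ and $a\sim\pi_o(s)$. Every option of $\mathcal O_\phi$ must satisfy, for all $(s,a)\in B\times\mathcal A$,*
$$|R(s,a)-R_\phi(B,o)|\le\varepsilon_r,\qquad \sum_{B'}|T(B'\mid s,a)-T_\phi(B'\mid B,o)|\le\varepsilon_p .$$

The original class $\tau$ has $K=\infty$. We take $K$ finite, which enlarges the class, so our upper bounds cover the original. Statements about class $H$ assume that it is nonempty. We write $\varepsilon$ for the tolerances of the class under discussion.

**Definition 2** (Worst-Case Loss): *For the given MDP and $\phi$, let $\bar L(\varepsilon)$ be the supremum of $L(\phi,\mathcal O_\phi)$ over the class.*

Thus $\bar L(\varepsilon)$ is the smallest bound that any theorem about the class could give for this MDP and this $\phi$.

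**Remark 1.** *Call a policy $\varepsilon$-admissible if its restrictions to the blocks form an option set in the class. Then $\bar L(\varepsilon)$ is the supremum of $\|V^*-V^\pi\|_\infty$ over $\varepsilon$-admissible $\pi$.*

*Proof.* The restrictions of $\pi$ form a set with loss $\|V^*-V^\pi\|_\infty$. Conversely, every set in the class contains the restrictions of some admissible policy, and additional options cannot increase $L$. □

· · · · ·

The first three classes constrain quantities that obey a Bellman equation inside each block. We give these quantities a common form.

**Definition 3** (Test): *A test $j$ has a payoff $p_j:\mathcal S\times\mathcal A\to\mathbb R_{\ge0}$, a tolerance $\varepsilon_j$, and a successor test $j^+$. Test values under $\pi$ are the unique solution of*
$$v_j^\pi(s)=\sum_a\pi(a\mid s)\Big[p_j(s,a)+\gamma\sum_{s'\in B(s)}T(s'\mid s,a)\,v^\pi_{j^+}(s')\Big].\tag{1}$$
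*We write $v_j^*=v_j^{\pi^*}$. The null test $\bot$ has zero payoff and tolerance, and is its own successor.*

Let $p_{s'}(s,a)=\gamma T(s'\mid s,a)\mathbb 1[s'\notin B(s)]$. Each class receives the following tests.

- Class $Q$ has one test, with payoff $R+\sum_{s'}V^*(s')p_{s'}$ and tolerance $\varepsilon_Q$. It is its own successor, and its value is $Q^*(s,o)$.
- Class $M$ has a test with payoff $R$ and tolerance $\varepsilon_R$, and for each $s'$ a test with payoff $p_{s'}$ and tolerance $\varepsilon_T$. Each is its own successor. The values are $R_o(s)$ and $T_o(s'\mid s)$.
- Class $\tau$ has a test $(s',k)$ with tolerance $\gamma^k\tau$ for each $s'$ and $k\le K$. For $k=1$ the payoff is $p_{s'}$ and the successor is $\bot$. For $k>1$ the payoff is $0$ and the successor is $(s',k-1)$. The value is $\gamma^k\mathbb P(s',k\mid s,o)$.
- Class $H$ has no tests.

In the first three classes, $\pi$ is admissible exactly when $\|v_j^\pi-v_j^*\|_\infty\le\varepsilon_j$ for every $j$.

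**Definition 4** (Flow Bound): *Let $I(s)=B(s)\cup\{\circ\}$, where $\circ$ represents entry into the block. The variables are a distribution $\rho$ on $\mathcal S$, numbers $x(s,a)\ge0$, and numbers $y_j(u,s)$ for $u\in I(s)$. Abbreviate*
$$x(s)=\sum_ax(s,a),\qquad f(u,s)=\gamma\sum_ax(u,a)T(s\mid u,a),\qquad f(\circ,s)=\rho(s)+\sum_{u\in\mathcal S\setminus B(s)}f(u,s).$$
*The flow bound $\Lambda(\varepsilon)$ is the maximum of $\rho\cdot V^*-\sum_{s,a}x(s,a)R(s,a)$ subject to, for all $s$, $j$ and $u\in I(s)$,*
$$x(s)=\sum_{u\in I(s)}f(u,s),\tag{2}$$
$$\sum_{u\in I(s)}y_j(u,s)=\sum_ax(s,a)p_j(s,a)+\sum_{s'\in B(s)}y_{j^+}(s,s'),\tag{3}$$
$$(v_j^*(s)-\varepsilon_j)_+\,f(u,s)\le y_j(u,s)\le(v_j^*(s)+\varepsilon_j)\,f(u,s).\tag{4}$$

This linear program has size polynomial in $|\mathcal S|$, $|\mathcal A|$ and $K$. Equation 2 is the usual occupancy constraint (Altman, 1999). The variable $y_j(u,s)$ stands for the product $f(u,s)v_j^\pi(s)$, relaxed in the manner of McCormick (1976). The relaxation lets a state's test value depend on the edge by which it is reached.

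**Remark 2.** *Every admissible $\pi$ and distribution $\rho$ give a feasible point with objective $\rho\cdot(V^*-V^\pi)$. Conversely, every feasible point has $\sum_sx(s)\le h$ and objective $\rho\cdot(V^*-V^\pi)$ for its rounded policy, defined by $\pi(a\mid s)=x(s,a)/x(s)$ where $x(s)>0$ and by $\pi=\pi^*$ elsewhere.*

*Proof.* Let $x$ be the discounted occupancy of $\pi$ from $\rho$, and set $y_j(u,s)=f(u,s)v_j^\pi(s)$. Equation 3 is Equation 1 multiplied by $x(s)$. Equation 4 follows from admissibility and $v_j^\pi\ge0$.

For the converse, Equation 2 says $x(s)=\rho(s)+\gamma\sum_ux(u)T^\pi(s\mid u)$. Its unique solution is the discounted occupancy of the rounded policy. □

· · · · ·

Put $\delta_T=(|\mathcal S|-1)\varepsilon_T$ and $\delta_\tau=(|\mathcal S|-1)\tau$. Let $\lambda\in(0,1)$ be the unique solution of
$$(1-\gamma)\lambda=\delta_\tau\sum_{k\ge1}(\gamma^k-\gamma\lambda)_+ .\tag{5}$$

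**Theorem 1.** *(Main Result) The following hold for every MDP and every $\phi$.*

*(a) Every option set in any of the four classes satisfies $L(\phi,\mathcal O_\phi)\le\bar L(\varepsilon)\le\Lambda(\varepsilon)$. Moreover,*
$$\Lambda_Q\le\frac{\varepsilon_Q}{1-\gamma},\qquad \Lambda_M\le\frac{\varepsilon_R+\delta_T\mathrm{VMax}}{1-\gamma+\delta_T},\tag{6}$$
$$\Lambda_\tau\le\lambda\le\frac{\gamma\delta_\tau}{(1-\gamma)^2+\gamma\delta_\tau}\quad(\text{if }\gamma^K\le\lambda),\qquad \Lambda_H\le\frac{2\varepsilon_r+\gamma\varepsilon_p\mathrm{VMax}}{1-\gamma+\gamma\varepsilon_p}.\tag{7}$$

*(b) For every $\zeta\in(0,1)$,*
$$\begin{aligned}
\Lambda(\varepsilon)&\le\bar L((2b-1)\varepsilon)&&\text{in classes }Q\text{ and }M,\\
(1-\zeta)\Lambda(\varepsilon)&\le\bar L(\kappa\varepsilon)&&\text{in classes }Q\text{ and }M,\\
(1-\zeta)\Lambda(\varepsilon)&\le\bar L(\kappa'\varepsilon)&&\text{in class }\tau\text{ with window }K,\\
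\Lambda(\varepsilon)&=\bar L(2\varepsilon)&&\text{in class }H,
\end{aligned}$$
*where*
$$\kappa=1+\sqrt{2h\ln\frac{e\,h^2|\mathcal S|}{\zeta}},\qquad \kappa'=1+\sqrt{2(K-1)\ln\frac{Kh|\mathcal S|}{\gamma^{K-1}\zeta}} .$$

The two expressions in Equation 6 are the bounds of Abel et al. (2020) and Lobel and Parr (2024), respectively. Those in Equation 7 are strictly below the corresponding bounds of Abel et al. whenever tolerances and RMax are positive. The smallest window with $\gamma^K\le\lambda$ has $K-1\le h\ln(1/\lambda)$ and $\gamma^{K-1}>\lambda$. The first term of Equation 5 gives $1/\lambda\le1+1/(\gamma\tau)$, so $\kappa'=\tilde O(\sqrt h)$ for that window.

Part (b) is the main addition. Suppose that, in class $Q$ or $M$, a tolerance $\varepsilon$ guarantees loss at most $\eta$ on the given MDP, for whatever reason. Then the flow bound certifies loss $\eta$ at tolerance $\varepsilon/(2b-1)$, and loss $\eta/(1-\zeta)$ at tolerance $\varepsilon/\kappa$.

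Each inequality receives its own proof below. Remarks 1 and 2 already give $L\le\bar L\le\Lambda$.

For the rest of part (a), fix a feasible point. Write $\nu(s)=f(\circ,s)$ and $r_B=\sum_{s\in B,a}x(s,a)R(s,a)$. Let $F_B(s')=\sum_{u\in B}f(u,s')$ for $s'\notin B$, and $F_B=0$ on $B$. Then $\nu=\rho+\sum_BF_B$. Summing over blocks therefore shows, for any $\Phi:\mathcal S\to\mathbb R$, that
$$r_B+F_B\cdot\Phi\ge\sum_{s\in B}\nu(s)\Phi(s)\ \text{ for all }B\quad\Longrightarrow\quad\text{objective}\le\rho\cdot(V^*-\Phi).\tag{8}$$
If $j^+=j$, summing Equation 3 over a block cancels its internal edges, so
$$\sum_{s\in B,a}x(s,a)p_j(s,a)=\sum_{s\in B}y_j(\circ,s)\ge\sum_{s\in B}\nu(s)(v_j^*(s)-\varepsilon_j)_+ .\tag{9}$$

*Proof.* $\big(\Lambda_Q\le\varepsilon_Q/(1-\gamma)\big)$

Equation 9 gives $r_B+F_B\cdot V^*\ge\sum_{s\in B}\nu(s)(V^*(s)-\varepsilon_Q)$. Summing over blocks bounds the objective by $\varepsilon_Q\sum_s\nu(s)\le\varepsilon_Q\sum_sx(s)\le h\varepsilon_Q$. □

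· · · · ·

*Proof.* $\big(\Lambda_M\le(\varepsilon_R+\delta_T\mathrm{VMax})/(1-\gamma+\delta_T)\big)$

Call the right side $\eta$. The objective is at most VMax, so assume $\eta<\mathrm{VMax}$. Take $\Phi=(V^*-\eta)_+$. The truncation expresses an observation of Lobel and Parr (2024), which also underlies the next two proofs: value that has been lost cannot be lost again.

By Equation 9, $r_B+F_B\cdot\Phi\ge\sum_{s\in B}\nu(s)Z(s)$, where
$$Z(s)=(R_{o^*}(s)-\varepsilon_R)_++\sum_{s'\notin B}(T_{o^*}(s'\mid s)-\varepsilon_T)_+\Phi(s').$$
We have $V^*-\eta\le\Phi\le\mathrm{VMax}-\eta$ and $\sum_{s'}T_{o^*}(s'\mid s)\le\gamma$. Hence
$$Z(s)\ge V^*(s)-\gamma\eta-\varepsilon_R-\delta_T(\mathrm{VMax}-\eta)=V^*(s)-\eta .$$
Since also $Z\ge0$, we get $Z\ge\Phi$, and Equation 8 applies. □

· · · · ·

*Proof.* $\big(\Lambda_\tau\le\lambda\big)$

Take $\Phi=(V^*-\lambda)_+$. A goal block $\{s\}$ has $r_B=x(s)\ge\nu(s)\Phi(s)$.

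For any other block, sum Equation 3 over $s\in B$ and the tests $(s',1),\dots,(s',K)$. All internal terms cancel except the nonnegative terms $y_{(s',K)}(u,s)$ on the left. Therefore $F_B(s')\ge\sum_{s\in B}\sum_{k\le K}y_{(s',k)}(\circ,s)$. Equation 4 now gives $F_B\cdot\Phi\ge\sum_{s\in B}\nu(s)Z(s)$, with
$$Z(s)=\sum_{s'\notin B}\sum_{k\le K}(\mathbb P(s',k\mid s,o^*)-\tau)_+\,\gamma^k\Phi(s')\ge0 .$$

Let $\omega_k(s')=(\gamma^kV^*(s')-\gamma\lambda)_+$. This is at most $\gamma^k\Phi(s')$ and at most $(\gamma^k-\gamma\lambda)_+$, so it vanishes for $k>K$. Since $R_{o^*}(s)=0$, Equation 5 yields
$$Z(s)\ge\sum_{s'\notin B}\sum_{k\ge1}(\mathbb P(s',k\mid s,o^*)-\tau)\,\omega_k(s')\ge V^*(s)-\gamma\lambda-(1-\gamma)\lambda .$$
Thus $Z\ge\Phi$, and Equation 8 gives $\Lambda_\tau\le\lambda$. Substituting $(\gamma^k-\gamma\lambda)_+\le\gamma^k(1-\lambda)$ in Equation 5 gives the explicit bound on $\lambda$. □

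· · · · ·

*Proof.* $\big(\Lambda_H=\bar L(2\varepsilon)$, and its bound in Equation 7$\big)$

There are no tests, so $\Lambda_H=\max_\pi\|V^*-V^\pi\|_\infty$. Because the class is nonempty, any two state-action pairs in a block have rewards within $2\varepsilon_r$, and next-block distributions within $2\varepsilon_p$ in $\ell_1$. The quantities $R_\phi$ and $T_\phi$ are averages over such pairs. Every policy is therefore $2\varepsilon$-admissible, which proves the equality.

Now fix $\pi$. Let $\Delta\in[0,\mathrm{VMax}]$ be the maximum of $V^*(s)-V^\pi(\tilde s)$ over pairs $s,\tilde s$ in a common block. If a goal attains it, then $\Delta=0$. Otherwise, couple the next states of a maximizing pair so that they lie in different blocks with probability at most $\varepsilon_p$. This gives
$$\Delta\le2\varepsilon_r+\gamma\Delta+\gamma\varepsilon_p(\mathrm{VMax}-\Delta).$$
Rearranging proves the bound. □

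· · · · ·

For the rest of part (b), we show that the rounded policy $\pi$ of a suitable feasible point nearly passes every test. Define
$$\Gamma(s,s')=\gamma T^\pi(s'\mid s)\mathbb 1[s'\in B(s)],\qquad e_j=v_j^\pi-v_j^*,\qquad c_j=e_j-\Gamma e_{j^+},$$
and put $z_j(u,s)=y_j(u,s)-f(u,s)v_j^*(s)$.

By Equation 1, $c_j(s)=\sum_a\pi(a\mid s)p_j(s,a)+(\Gamma v^*_{j^+})(s)-v_j^*(s)$. Also $f(s,s')=x(s)\Gamma(s,s')$ inside a block. Equations 2–4 therefore imply
$$x(s)c_j(s)=\sum_{u\in I(s)}z_j(u,s)-\sum_{s'\in B(s)}z_{j^+}(s,s'),\qquad|z_j(u,s)|\le\varepsilon_jf(u,s).\tag{10}$$
In the next two proofs we fix a state $s_0$ with block $B$. Unlabelled sums run over $s\in B$ and $u\in B\cup\{\circ\}$.

*Proof.* $\big(\Lambda(\varepsilon)\le\bar L((2b-1)\varepsilon)\big)$

Round an optimal point. By Remarks 1 and 2, it suffices to prove $\|e_j\|_\infty\le(2b-1)\varepsilon_j$ for each test. Here $j^+=j$.

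Where $x(s)=0$, the policy agrees with $\pi^*$, so $c_j(s)=0$ and $|e_j(s)|\le\gamma\|e_j\|_\infty$. We may therefore assume $x(s_0)>0$. By Equation 2, every state reachable from $s_0$ under $\pi$ also has positive occupancy.

Let $G=\sum_{t\ge0}\Gamma^t$. Put $q(s)=G(s_0,s)/x(s)$, with $q=0$ at $\circ$ and wherever $x=0$. Since $e_j=Gc_j$, Equation 10 gives
$$|e_j(s_0)|=\Big|\sum_{s,u}z_j(u,s)(q(s)-q(u))\Big|\le\varepsilon_j\sum_{s,u}f(u,s)|q(s)-q(u)|.\tag{11}$$
The last sum is a directed analogue of the $\ell_1$ length of an electrical flow (Kelner and Maymounkov, 2009). The identity $G=\mathrm{Id}+G\Gamma$ reads
$$\sum_uf(u,s)(q(s)-q(u))=\mathbb 1[s=s_0].\tag{12}$$

Fix $\bar s\in B$, and set $t=q(\bar s)$, $U=\{s\in B:q(s)\ge t\}$ and $\psi=(q-t)_+$. Since $\psi(\circ)=0$,
$$\sum_{s,u}f(u,s)(\psi(s)-\psi(u))=\sum_s\psi(s)\Big(x(s)-\sum_{s'\in B}f(s,s')\Big)\ge0 .$$
On the left, terms with $s\notin U$ are nonpositive, so the sum restricted to $s\in U$ is still nonnegative. Subtract this restricted sum from the sum of Equation 12 over $U$. As $q-\psi=\min\{q,t\}$, the result is
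$$\sum_{s\in U}\sum_uf(u,s)(t-q(u))_+\le1 .$$
In particular, $\sum_uf(u,\bar s)(q(\bar s)-q(u))_+\le1$. Together with Equation 12, this gives
$$\sum_uf(u,\bar s)|q(\bar s)-q(u)|\le2-\mathbb 1[\bar s=s_0].$$
Summing over $\bar s$ bounds Equation 11 by $(2b-1)\varepsilon_j$. □

· · · · ·

*Proof.* $\big((1-\zeta)\Lambda(\varepsilon)\le\bar L(\kappa\varepsilon)$, and likewise with $\kappa'\big)$

We compare the policy's steps with their time reversal and control the difference by entropy. Peyre (2008) and Benjamini et al. (2015) use these ideas for random walks.

Mix an optimal point, with weight $1-\zeta$, and the feasible point given by $\pi^*$ and uniform $\rho$, with weight $\zeta$. The mixture is feasible, has objective $(1-\zeta)\Lambda(\varepsilon)$, and satisfies $x(s)\ge\zeta/|\mathcal S|$ everywhere. It remains to bound the test errors of its rounded policy $\pi$.

*(Summation by parts)*
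Run $\pi$ from $s_0$. Let $d_t(s)$ be the probability that $s_0,\dots,s_t$ all lie in $B$ and $s_t=s$. Put $q_t(s)=\gamma^td_t(s)/x(s)$, with $q_t(\circ)=0$ and $q_{-1}=0$. Let $j_t$ be the $t$-th successor of $j$. Unrolling $e_j=c_j+\Gamma e_{j^+}$ and applying Equation 10 gives
$$e_j(s_0)=\sum_{t\ge0}\sum_sq_t(s)x(s)c_{j_t}(s)=\sum_{t\ge0}\sum_{s,u}z_{j_t}(u,s)\big(q_t(s)-q_{t-1}(u)\big).$$
The series converge absolutely because $q_t=O(\gamma^t)$. Hence
$$|e_j(s_0)|\le\sum_{t\ge0}\varepsilon_{j_t}\gamma^tD_t,\qquad D_t=\gamma^{-t}\sum_{s,u}f(u,s)|q_t(s)-q_{t-1}(u)|,\tag{13}$$
and $D_0=1$.

*(Entropy)*
For $t\ge1$, $D_t$ is the $\ell_1$ distance between the measures
$$P_t(u,s)=\gamma^{-t}f(u,s)q_{t-1}(u),\qquad P'_t(u,s)=\gamma^{-t}f(u,s)q_t(s).$$
The first is the law of $(s_{t-1},s_t)$ restricted to the event that the trajectory has stayed in $B$. By Equation 2, both measures have mass $\sum_sd_t(s)\le1$. Pinsker's inequality gives
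$$D_t^2\le2\sum_{s,u}P_t(u,s)\ln\frac{q_{t-1}(u)}{q_t(s)} .$$

Fix $n\ge0$, and let $\sigma$ be the largest $t\le n$ with $s_0,\dots,s_t\in B$. The logarithms telescope along the trajectory. By Jensen's inequality,
$$\sum_{t=1}^nD_t^2\le2\,\mathbb E\ln\frac{q_0(s_0)}{q_\sigma(s_\sigma)}\le2\ln\Big(\frac1{x(s_0)}\,\mathbb E\frac1{q_\sigma(s_\sigma)}\Big).$$
The event $\{\sigma=t,\ s_t=s\}$ has probability at most $d_t(s)$. The last expectation is therefore at most $\sum_{t=0}^n\sum_s\gamma^{-t}x(s)\le(n+1)\gamma^{-n}h$. Thus
$$\sum_{t=1}^nD_t^2\le2\ln\frac{(n+1)h|\mathcal S|}{\gamma^n\zeta}.\tag{14}$$

*(Classes $Q$ and $M$)*
Average Equation 14 over $n$ with weights $(1-\gamma)\gamma^n$. Under these weights $\mathbb E\ln(n+1)\le\ln h$ and $\mathbb E[n]\ln(1/\gamma)\le1$, so
$$\sum_{t\ge1}\gamma^tD_t^2\le2\ln\frac{e\,h^2|\mathcal S|}{\zeta}.$$
Here $j_t=j$ for all $t$. Cauchy–Schwarz in Equation 13 gives $|e_j(s_0)|\le\kappa\varepsilon_j$.

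*(Class $\tau$)*
For $j=(s',k)$ we have $\varepsilon_{j_t}\gamma^t=\varepsilon_j$ when $t<k$, and $\varepsilon_{j_t}=0$ afterwards. Cauchy–Schwarz and Equation 14 with $n=K-1$ give $|e_j(s_0)|\le\kappa'\varepsilon_j$.

Since $s_0$ was arbitrary, Remarks 1 and 2 complete the proof of Theorem 1. □

· · · · ·

| Symbol | Meaning |
|---|---|
| $h,\ b$ | The horizon $1/(1-\gamma)$ and the largest block size. |
| $\bar L(\varepsilon)$ | The true worst-case loss of a class on the given MDP and $\phi$. |
| $\Lambda(\varepsilon)$ | The flow bound. |
| $x,\ f$ | Discounted occupancy and edge flow. |
| $v_j^\pi,\ y_j$ | The value of test $j$ and its flow-weighted relaxation. |

Table 1: Principal symbols.

### A.1 Complexity Analysis

We now show that efficient computation forces the factors in Theorem 1(b). The construction is a long corridor in which a policy loses much value only if it travels quickly in both directions. For a stationary policy this requires two separate lanes, and detecting them is hard. Symbols introduced in this subsection are local to it.

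Fortune et al. (1980) proved the following problem NP-complete: given a digraph $G$ and distinct vertices $u,u',v,v'$, decide whether there are vertex-disjoint paths from $u$ to $u'$ and from $v$ to $v'$. Guruswami et al. (2003) amplified this problem into polynomial approximation gaps for routing by using many copies of $G$. We use copies for the same purpose.

**Definition 5** (Corridor MDP): *Let $G$ have $n$ vertices, and let $\ell\ge3$. The states are $\ell$ copies of $G$, a door $v_0$, and an end $u_{\ell+1}$. Subscripts $1,\dots,\ell$ indicate the copy. The following deterministic moves have reward $1$:*

- *the edges of each copy, and a self-loop at each of its vertices;*
- *$u'_i\to u_{i+1}$ and $v'_i\to v_{i-1}$, for $1\le i\le\ell$;*
- *$v_0\to u_1$ and $u_{\ell+1}\to v_\ell$.*

*The end also has an idle self-loop with reward $0$. The door is one block, and all other states form a second block, of size $b=\ell n+1$. The discount is given by $h=(\ell-1)^2/2$.*

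Moves may be duplicated to give all states the same number of actions. Here $V^*\equiv h$. We let $\pi^*$ follow shortest paths to the door from corridor states that can reach it, and take a reward-one move at every other state.

For a policy $\pi$, let $F^\to$ be the expectation of $\gamma^t$ at the time $t$ of first reaching the end from the door, with $\gamma^\infty=0$. Define $F^\leftarrow$ in the opposite direction. Let $g=V^*(u_{\ell+1})-Q^*(u_{\ell+1},o)$, where $o$ is the corridor option of $\pi$. Then $g$ is the expected discounted number of idle steps before reaching the door from the end. All loss comes from idling, so the loss is largest at the end. The strong Markov property gives
$$\|V^*-V^\pi\|_\infty=\frac{g}{1-F^\to F^\leftarrow}.\tag{15}$$

**Lemma 1.** *If the disjoint paths do not exist, every policy has $F^\to F^\leftarrow\le1/2$.*

*Proof.*

*(One copy)*
Let $\alpha_i$ be the discounted probability that, from $u_i$, the first exit from copy $i$ is to $u_{i+1}$. Let $\beta_i$ be the discounted probability that, from $v_i$, the first exit is to $v_{i-1}$. We claim that
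$$\alpha_i+\beta_i\le\gamma.\tag{16}$$

Under a deterministic policy, two trajectories that meet have the same continuation. If $\alpha_i$ and $\beta_i$ were both positive, the two trajectories would therefore be disjoint paths. So one of them is zero, and the other is at most $\gamma$.

For a stochastic policy, let $N$ be the discounted transition matrix inside the copy. Cramer's rule writes $\alpha_i+\beta_i$ as a sum of two determinants divided by $\det(\mathrm{Id}-N)>0$. The action distribution at any one state enters only one row of each determinant. As a function of that distribution, $\alpha_i+\beta_i$ is thus a ratio of affine functions with positive denominator, and is maximized by a single action. Making the states deterministic one at a time proves Equation 16.

*(Crossings)*
Record the trajectory only when it moves between copies, the door and the end. Then $F^\to$ and $F^\leftarrow$ are sums, over walks, of products of discounted transition weights. These weights are at most the following:
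$$u_i\to u_{i+1}:\alpha_i,\qquad u_i\to v_{i-1}:\gamma-\alpha_i,\qquad v_i\to v_{i-1}:\beta_i,\qquad v_i\to u_{i+1}:\gamma-\beta_i,$$
and $\gamma$ for each of $v_0\to u_1$ and $u_{\ell+1}\to v_\ell$. Raising the weights to these values can only increase $F^\to$ and $F^\leftarrow$. We work in the resulting discounted chain, and suppose for contradiction that both are at least $1/2$.

For $0\le i\le\ell$, let $A_i,C_i\in[0,1]$ be the discounted probabilities of reaching the end from $u_{i+1}$ and from $v_i$. Put $S_i=A_i+C_i$, and for $i\ge1$ put $Y_i=A_i-C_{i-1}$. The one-step equations are
$$A_{i-1}=\gamma C_{i-1}+\alpha_iY_i,\qquad C_i=\gamma A_i-\beta_iY_i,\qquad C_0=\gamma A_0 .$$
With the convention $\beta_0Y_0=0$, they imply
$$\alpha_{i+1}Y_{i+1}=\beta_iY_i+S_i/h\quad(0\le i<\ell),\qquad S_i-S_{i-1}=(1+\gamma-\alpha_i-\beta_i)Y_i\quad(1\le i\le\ell).$$

We have $S_0\ge2C_0=2F^\to\ge1$. Induction using Equation 16 shows that $Y_i>0$ and $S_i\ge S_{i-1}+Y_i$ for every $i\ge1$. Since $S_\ell\le2$,
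$$\sum_{i=1}^\ell Y_i\le1,\qquad\alpha_{i+1}Y_{i+1}\ge\beta_iY_i+1/h\quad(1\le i<\ell).\tag{17}$$
The same argument in the reflected corridor, using $F^\leftarrow\ge1/2$, gives positive numbers $Y'_i$ with
$$\sum_{i=1}^\ell Y'_i\le1,\qquad\alpha_{i+1}Y'_{i+1}\le\beta_iY'_i-1/h\quad(1\le i<\ell).\tag{18}$$

*(Contradiction)*
Equations 17 and 18 force $\alpha_{i+1},\beta_i>0$ for $1\le i<\ell$. The ratios $t_i=Y_i/(Y_i+Y'_i)\in(0,1)$ therefore satisfy
$$t_{i+1}\ge\frac{\beta_iY_i+1/h}{\beta_i(Y_i+Y'_i)}\ge t_i+\frac1{h(Y_i+Y'_i)} .$$
Summing and applying Cauchy–Schwarz gives $1>t_\ell-t_1\ge(\ell-1)^2/(2h)=1$, which is impossible. Hence one of $F^\to,F^\leftarrow$ is below $1/2$, and the other is at most $1$. □

**Theorem 2.** *Fix $\theta\in(0,1/2)$ and either class $Q$ or class $M$. Suppose a polynomial-time algorithm, given an MDP with rational data, $\phi$, $\pi^*$ and rational $\varepsilon$, always returns a number $U$ such that*
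$$\bar L(\varepsilon)\le U\le\kappa_1\bar L(\kappa_2\varepsilon)\quad\text{for some }\kappa_1,\kappa_2\ge1\text{ with }\kappa_1\kappa_2\le\max\{b^{1-\theta},\,h^{1/2-\theta}\}.$$
*Then $\mathrm P=\mathrm{NP}$. This holds even for deterministic MDPs with two blocks and $|\mathcal S|\le h$.*

*Proof.* Pad $G$ with isolated vertices so that $n>2048$, and build the corridor MDP with $\ell=n^{\lceil3/\theta\rceil}$. It has polynomial size, and $|\mathcal S|=b+1\le h$. Use $\varepsilon_Q=4b$ in class $Q$, and $(\varepsilon_R,\varepsilon_T)=(2b,2b/h)$ in class $M$.

*(The paths exist)*
Their copies form a simple cycle through the door and the end. Let $\pi$ follow this cycle, except that it idles at the end with probability $1-1/b$. Off the cycle, let $\pi=\pi^*$.

The door's option is the same under $\pi$ and $\pi^*$. The two policies also have the same trajectories from states that cannot reach the door. From every other corridor state, each reaches the door in at most $b$ non-idle moves and at most $b-1$ expected idle steps. Both options then have reward in $[0,2b]$ and, since $\gamma^k\ge1-k/h$, discounted exit probability in $[1-2b/h,1]$. Their Q-values consequently differ by at most $4b$. So $\pi$ is admissible in both classes.

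A round trip has expected length at most $2b$, so $1-F^\to F^\leftarrow\le2b/h$. Also,
$$g=\frac{1-1/b}{1-\gamma(1-1/b)}\ge\frac{1-1/b}{1/h+1/b}\ge\frac b4 .$$
Equation 15 yields $U\ge\bar L(\varepsilon)\ge h/8$.

*(The paths do not exist)*
Every $\kappa_2\varepsilon$-admissible policy has $g\le4\kappa_2b$. In class $M$ this follows from $g\le\kappa_2(\varepsilon_R+h\varepsilon_T)$, because the door is the only exit. Lemma 1 and Equation 15 give $U\le8\kappa_1\kappa_2b$.

We have $b\le2\ell n$, $\ell^2/8\le h\le\ell^2$ and $\ell^\theta\ge n^3$. Hence
$$\kappa_1\kappa_2\le2n\ell^{1-\theta}\le\frac{2\ell}{n^2}<\frac{\ell}{1024n}\le\frac h{64b},$$
so $U<h/8$. Comparing $U$ with $h/8$ therefore decides the disjoint paths problem. □

For classes $Q$ and $M$, the flow bound thus achieves the best exponents of $b$ and $h$ available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

· · · · ·

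## B Comparison with Earlier Bounds

Lobel and Parr (2024) is the closest earlier improvement of the theorem of Abel et al. (2020). Their bound for class $M$ is attained on a specially constructed example. Theorem 1(b) is a tightness statement about each MDP separately.

Jothimurugan et al. (2021) and Cipollone et al. (2025) bound the loss of composed options under different hypotheses, stated through an abstract decision process. Neary et al. (2022) compute sufficient subtask success probabilities with a bilinear program, and Watanabe et al. (2024) compose approximate Pareto curves of component MDPs. Carrying a promised value alongside the state is a familiar device in constrained planning (McMahan, 2024). Gan and Mandal (2026) approximate sets of achievable values under constraints on subprocesses. We know of no earlier counterpart to Theorem 1(b) or Theorem 2.

The results have three limits. Computing $\Lambda$ requires the MDP's model, although the closed forms in Theorem 1(a) do not. Near-optimality is measured by scaling the tolerance, and does not bound $\Lambda/\bar L$ at a fixed tolerance. For class $\tau$, the upper bound covers $K=\infty$, but near-optimality is proved only for finite windows, and we prove no hardness result.

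### B.1 Example: Value Loss

Take three singleton blocks with transitions $s_0\to s_1\to s_2\to s_1$, each with reward $1$. Add a second action at $s_0$ that also leads to $s_1$ but has reward $0$. Every policy starts a new option at every step, so counting option calls gives no saving over the horizon.

Since $b=1$, Theorem 1 makes the flow bound exact: $\Lambda_Q=\min\{\varepsilon_Q,1\}$ and $\Lambda_M=\min\{\varepsilon_R,1\}$. The earlier bound for class $Q$ is $h\varepsilon_Q$. For class $M$ with $\varepsilon_R=0$ and $\varepsilon_T=1/h$, the bound of Lobel and Parr is $\tfrac23\mathrm{VMax}$, while the flow bound is $0$.
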